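# A Short Proof of Exponential Convergence of a Second Order Dynamical System for Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the exponential convergence theorem of Vinh, Tran and Vuong for a second order dynamical system attached to an equilibrium problem in a Hilbert space. The bifunction is strongly pseudo-monotone and satisfies a Lipschitz-type condition. A change of variable splits the system into two first order equations, and a maximum of two squared distances is then a Lyapunov function. The coefficients are never differentiated. The proof therefore covers measurable coefficients, provided that the damping is bounded away from zero and the ratio of relaxation to damping stays in a suitable interval. The constant in the estimate depends on the initial velocity, as it must. We also give a brief proof of the same authors' linear convergence theorem for the discrete system, under their parameter conditions.

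**Keywords** Equilibrium problem · Second order dynamical system · Strong pseudo-monotonicity · Quasi-contraction · Exponential convergence · Linear convergence

**Mathematics Subject Classification** 47J20 · 49J40 · 34D20

## 1 Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. The bifunction $f:H\times H\to\mathbb R$ vanishes on the diagonal and is convex and lower semicontinuous in its second argument. The equilibrium problem $EP(f,C)$ of [4] asks for $x^*\in C$ with
$$f(x^*,y)\ge 0\quad\forall y\in C.$$
Variational inequalities, saddle point problems and Nash games can all be put in this form.

A standard approach is to look for fixed points of the proximal mapping
$$\psi_\lambda(x)=\operatorname{argmin}_{y\in C}\Big\{\lambda f(x,y)+\tfrac12\|y-x\|^2\Big\},\qquad\lambda>0.$$
Muu and Quoc [8] obtained a linear rate for the fixed point iteration in the strongly monotone case. Vuong and Strodiot [14] studied the corresponding first order flow for strongly pseudo-monotone problems. Vinh, Tran and Vuong [12] then considered
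$$\ddot x(t)+\alpha(t)\dot x(t)+\beta(t)\big(x(t)-\psi_\lambda(x(t))\big)=0,\qquad x(0)=x_0,\quad\dot x(0)=v_0.\tag{1}$$
Their main result [12, Theorem 2], restated as Corollary 1 below, gives exponential convergence to $x^*$. It assumes strong pseudo-monotonicity, a Lipschitz-type condition, a bound on $\lambda$, and three conditions on $\alpha$ and $\beta$.

The proof in [12] follows Boţ and Csetnek [5] and Vuong [13]. A cocoercivity-type inequality and an error bound lead to a second order differential inequality involving both $\|x-x^*\|^2$ and $\|\dot x\|^2$. This is rearranged using the signs of $\dot\alpha$ and $(\alpha/\beta)'$, and is integrated twice, with three cases at the end. Related systems have recently been treated in [7, 10], the latter again by the method of Boţ and Csetnek. For an autonomous second order system, Tran [11] uses a quadratic Lyapunov function, whose decay is read off from a $2\times2$ matrix.

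The proof given here rests on one observation. If $\alpha(t)\ge a>0$, then in the variables $x$ and $y=x+\frac2a\dot x$, equation (1) says that $x$ moves towards $y$, while $y$ moves towards a relaxed proximal step taken from $x$. Under the hypotheses of [12], that step shrinks the distance to $x^*$ by a fixed factor. So the larger of the two distances to $x^*$, suitably weighted, decays exponentially. No error bound, second order differential inequality or derivative of a coefficient enters the convergence argument.

The ingredients have precedents. Variables of the form $x+\gamma\dot x$ are common in inertial dynamics; see [2] for their interpretation through averaging. The closest antecedent of the method that we know is the work of Berezansky, Braverman and Idels [3]. They convert scalar second order delay equations into first order systems and apply an M-matrix test. Maximum-type Lyapunov functions are standard for monotone systems [6]. Contraction of $\psi_\lambda$ towards the solution is also known [8, 14], and has been used for an autonomous second order system (see the account in [11, Section 1]). Our contribution is to combine these ideas so that the hypotheses of [12] reduce to a bound on a single relaxation parameter.

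Section 2 fixes the assumptions, and Section 3 contains the change of variable. Exponential convergence is proved in Section 4. Section 5, which is not needed for the main result, treats the discrete system. No result of [12] is used in the proofs.

## 2 Preliminaries

**Definition 1** Let $\delta,L>0$. The bifunction $f$

(a) is *$\delta$-strongly pseudo-monotone on $C$* if, for $x,y\in C$,
$$f(x,y)\ge0\ \Longrightarrow\ f(y,x)\le-\delta\|x-y\|^2;$$

(b) satisfies the *Lipschitz-type condition on $H$* with constant $L$ if
$$f(x,y)+f(y,z)\ge f(x,z)-L\|x-y\|\|y-z\|\quad\forall x,y,z\in H.$$

As in [12], we assume (a) and (b) in all that follows, and $x^*$ denotes a solution of $EP(f,C)$. By (a) there is no other solution.

The mapping $\psi_\lambda:H\to C$ is well defined, because a lower semicontinuous strongly convex function has exactly one minimizer on $C$. Its relaxations are
$$T_\mu x:=(1-\mu)x+\mu\psi_\lambda(x),\qquad\mu\ge0.$$

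We use two elementary facts. For $u,v\in H$ and $\mu\in\mathbb R$,
$$\|(1-\mu)u+\mu v\|^2=(1-\mu)\|u\|^2+\mu\|v\|^2-\mu(1-\mu)\|u-v\|^2,\tag{2}$$
$$2\langle u,v-u\rangle\le\|v\|^2-\|u\|^2.\tag{3}$$

## 3 A second order dynamical system

Let $\alpha,\beta:[0,+\infty)\to[0,+\infty)$ be measurable.

**Definition 2** A *strong global solution* of (1) is a function $x:[0,+\infty)\to H$ such that $x$ and $\dot x$ are locally absolutely continuous, the initial conditions hold, and the equation holds almost everywhere.

Our results concern every such solution, so no existence theorem is needed.

**Lemma 1** *Let $\alpha(t)\ge a>0$ almost everywhere, and let $x$ be a strong global solution of (1). Put*
$$y:=x+\frac2a\dot x,\qquad p:=\alpha-\frac a2,\qquad\mu:=\frac{2\beta}{ap}.$$
*Then, almost everywhere,*
$$\dot x=\frac a2\,(y-x),\qquad\dot y=p\,\big(T_\mu x-y\big).\tag{4}$$

*Proof* The first equation is the definition of $y$. For the second, (1) gives
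$$\dot y=\Big(1-\frac{2\alpha}a\Big)\dot x-\frac{2\beta}a\big(x-\psi_\lambda(x)\big)=-p(y-x)-p\mu\big(x-\psi_\lambda(x)\big)=p\,(T_\mu x-y).\qquad\square$$

## 4 Global exponential convergence

The bifunction enters only through the next estimate. Its proof is the usual one for proximal steps; compare [8, 9, 14] and, for $\theta=2$, the start of the proof of [12, Theorem 3].

**Proposition 1** *Let $\theta>0$ and $0<\lambda<\frac{2\delta}{\theta L^2}$, and set*
$$q:=\frac1{1+\lambda(2\delta-\theta\lambda L^2)}\in(0,1),\qquad m:=1+q\Big(1-\frac1\theta\Big).\tag{5}$$
*Then, for all $x\in H$ and $\mu\ge0$,*
$$\|T_\mu x-x^*\|^2\le\big(1-\mu(1-q)\big)\|x-x^*\|^2-\mu(m-\mu)\|x-\psi_\lambda(x)\|^2.\tag{6}$$

*Proof* Write $z=\psi_\lambda(x)$, $s=x-z$ and $w=z-x^*$. For $\tau\in(0,1)$, compare the minimizer $z$ with the point $z+\tau(x^*-z)\in C$. Convexity of $f(x,\cdot)$ gives
$$0\le\tau\lambda\big(f(x,x^*)-f(x,z)\big)+\tau\langle s,w\rangle+\tfrac{\tau^2}2\|w\|^2.$$
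Divide by $\tau$ and let $\tau\to0$. Then apply Definition 1(b), followed by 1(a), which is available because $f(x^*,z)\ge0$:
$$\langle s,w\rangle\ge\lambda\big(f(x,z)-f(x,x^*)\big)\ge-\lambda f(z,x^*)-\lambda L\|s\|\|w\|\ge\lambda\delta\|w\|^2-\lambda L\|s\|\|w\|.$$
Since $2\lambda L\|s\|\|w\|\le\frac1\theta\|s\|^2+\theta\lambda^2L^2\|w\|^2$, it follows that
$$\|x-x^*\|^2=\|s\|^2+2\langle s,w\rangle+\|w\|^2\ge\Big(1-\frac1\theta\Big)\|s\|^2+\frac1q\|w\|^2.$$
Thus $\|w\|^2\le q\|x-x^*\|^2-(m-1)\|s\|^2$. Inserting this in (2), with $u=x-x^*$ and $v=w$, gives (6). $\square$

We can now prove the main result.

**Theorem 1** *Let $0<\lambda<\frac{4\delta}{L^2}$ and $\xi:=1-\frac{\lambda L^2}{4\delta}$. Let $\alpha,\beta$ be measurable, and suppose that there are constants $a,b,B>0$ with*
$$\alpha(t)\ge a,\qquad b\le\frac{\beta(t)}{\alpha(t)}\le B<\frac{\xi a}2\qquad\text{for almost every }t\ge0.\tag{7}$$
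*Then there is $\omega>0$, depending only on $\lambda,\delta,L,a,b,B$, such that every strong global solution of (1) satisfies*
$$\|x(t)-x^*\|\le\sqrt2\,\Big(\|x_0-x^*\|+\frac2a\|v_0\|\Big)e^{-\omega t}\quad\forall t\ge0.\tag{8}$$

*Proof* Take $y,p,\mu$ from Lemma 1. Since $\frac a2\le\frac\alpha2\le p\le\alpha$, condition (7) gives
$$\frac{2b}a\le\mu(t)\le\frac{4B}a<2\xi.$$
As $\theta$ increases to $\frac{2\delta}{\lambda L^2}$, the numbers in (5) satisfy $q\to1$ and $m\to2\xi$. We may therefore fix $\theta<\frac{2\delta}{\lambda L^2}$ with $m\ge\frac{4B}a$. Put $r:=1-\frac ba(1-q)$, which lies in $(\frac12,1)$ because $b<\frac a2$. By (6), for almost every $t$,
$$\|T_{\mu(t)}x(t)-x^*\|^2\le\Big(1-\frac{2b}a(1-q)\Big)\|x(t)-x^*\|^2\le r^2\|x(t)-x^*\|^2.$$

Let $X:=\|x-x^*\|^2$ and $Y:=\|y-x^*\|^2$. Applying (3) to the two equations in (4), we obtain almost everywhere
$$\dot X\le\frac a2\,(Y-X),\qquad\dot Y\le p\,(r^2X-Y).$$
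Consider the locally absolutely continuous function
$$W:=\max\{rX,\,Y\}.$$
At almost every $t>0$, the functions $X,Y,W$ are all differentiable. At such a point $W$ has the same derivative as whichever of $rX$ and $Y$ it equals, because the difference has a minimum there. Hence
$$\begin{aligned}W=rX&\ \Longrightarrow\ \dot W\le\tfrac a2\,(rY-W)\le-\tfrac a2(1-r)W,\\ W=Y&\ \Longrightarrow\ \dot W\le p\,(rW-W)\le-\tfrac a2(1-r)W.\end{aligned}$$
So $W(t)\le W(0)e^{-2\omega t}$ with $\omega:=\frac a4(1-r)=\frac b4(1-q)$. Since $X\le2W$ and $W(0)\le\big(\|x_0-x^*\|+\frac2a\|v_0\|\big)^2$, this proves (8). $\square$

The theorem of Vinh, Tran and Vuong is a special case.

**Corollary 1** ([12, Theorem 2]) *Let $\lambda$ and $\xi$ be as in Theorem 1. Let $\alpha,\beta:[0,+\infty)\to[0,+\infty)$ be locally absolutely continuous. Assume that, for some constant $\underline\alpha$ and all $t\ge0$ (almost all in (ii)),*

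(i) $1<\underline\alpha\le\alpha(t)\le\dfrac{\xi\lambda^2\delta^2}{(1+\lambda\delta+\lambda L)^2}\,\beta(t)+1$;

(ii) $\dot\alpha(t)\le0$ *and* $\dfrac d{dt}\Big(\dfrac{\alpha(t)}{\beta(t)}\Big)\le0$;

(iii) $\alpha^2(t)-\alpha(t)-\dfrac{2\beta(t)}\xi\ge0$.

*Then every strong global solution of (1) converges exponentially to $x^*$, and (8) holds with $a=\inf\alpha$. In particular, if $x_0\ne x^*$ or $v_0=0$, there is $\kappa>0$, depending on the initial data, such that*
$$\|x(t)-x^*\|\le\kappa\|x_0-x^*\|e^{-\omega t}\quad\forall t\ge0.\tag{9}$$

*Proof* By (i), $\beta>0$. By (ii), $\alpha$ decreases to $a\ge\underline\alpha>1$ and $\beta/\alpha$ is nondecreasing. For $\tau\ge t$, condition (iii) therefore gives
$$\frac{\beta(0)}{\alpha(0)}\le\frac{\beta(t)}{\alpha(t)}\le\frac{\beta(\tau)}{\alpha(\tau)}\le\frac\xi2\big(\alpha(\tau)-1\big).$$
Letting $\tau\to\infty$, we get (7) with $b=\beta(0)/\alpha(0)$ and $B=\xi(a-1)/2$. Hence (8) holds. It yields (9) with $\kappa=\sqrt2$ if $v_0=0$, and with $\kappa=\sqrt2\big(1+\frac{2\|v_0\|}{a\|x_0-x^*\|}\big)$ if $x_0\ne x^*$. $\square$

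**Remark 1** In [12], inequality (9) is stated without a condition on the initial data. It cannot hold when $x_0=x^*$ and $v_0\ne0$: its right-hand side is then zero, whereas $x(t)=x^*+tv_0+o(t)$ as $t\to0$. Estimate (8) gives exponential convergence in that case too. Thus Corollary 1 proves the printed inequality in every case in which it is true.

**Remark 2** The upper bound in (i) was used only to ensure that $\beta>0$, and (ii) only to reach (7). Theorem 1 also allows oscillating or discontinuous coefficients. For example, one may take any measurable $\alpha\ge a>0$ together with $\beta=\frac{\xi a}4\alpha$. For positive constant coefficients, (7) amounts to $2\beta<\xi\alpha^2$.

The statement of [12, Theorem 2] specifies no exponent, and we have not optimized $\omega$. Under (i)–(iii), our value may be smaller than the one that can be extracted from the proof in [12].

## 5 Linear convergence of a discrete system

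The discretization of (1) studied in [12] starts from $x_0,x_1\in H$ and sets
$$y_k=x_k+\rho(x_k-x_{k-1}),\qquad x_{k+1}=T_\eta y_k,\qquad k\ge1.\tag{10}$$
With $q$ and $m$ as in (5), and $c:=1-\eta(1-q)$, the assumptions made there read as follows.

(A1) $\theta>0$ and $0<\lambda<\frac{2\delta}{\theta L^2}$;

(A2) $0<\eta<\min\big\{\frac1{1-q},\,m\big\}$;

(A3) $0\le\rho\le\min\big\{\frac c3,\,\frac{m-\eta}{m+\eta}\big\}$.

As in [12], we use an energy of the type introduced by Alvarez and Attouch [1]. Giving the velocity term the weight $2\rho$ shortens the computation. The argument covers every $\theta$ allowed by (A1)–(A3), whereas the one displayed in [12] is written for $\theta=2$.

**Theorem 2** ([12, Theorem 3]) *Under (A1)–(A3), we have $c\in(0,1)$, and the sequence (10) satisfies*
$$\|x_k-x^*\|^2\le3\big(\|x_1-x^*\|^2+2\rho\|x_1-x_0\|^2\big)\,c^{\,k-1}\quad\forall k\ge1.$$

*Proof* By (A2), $c\in(0,1)$. By (A3), $\rho<\frac13$ and $\frac{m-\eta}\eta\ge\frac{2\rho}{1-\rho}$. Put
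$$e_k:=\|x_k-x^*\|^2,\qquad d_k:=\|x_k-x_{k-1}\|^2,\qquad A_k:=e_k-\rho e_{k-1}+2\rho d_k.$$
Since $x_{k+1}-y_k=-\eta\,(y_k-\psi_\lambda(y_k))$, Proposition 1 gives
$$e_{k+1}\le c\|y_k-x^*\|^2-\frac{2\rho}{1-\rho}\|x_{k+1}-y_k\|^2.$$
Since $x_{k+1}-x_k=\rho(x_k-x_{k-1})+(x_{k+1}-y_k)$, convexity of $\|\cdot\|^2$ gives
$$d_{k+1}\le\rho d_k+\frac1{1-\rho}\|x_{k+1}-y_k\|^2.$$
Consequently $e_{k+1}+2\rho d_{k+1}\le c\|y_k-x^*\|^2+2\rho^2d_k$. By (2), $\|y_k-x^*\|^2=A_k+\rho e_k-\rho(1-\rho)d_k$. Therefore
$$A_{k+1}\le cA_k-\rho(1-c)e_k-\rho\big(c(1-\rho)-2\rho\big)d_k\le cA_k,$$
because $c(1-\rho)\ge\frac{2c}3\ge2\rho$. Finally, $e_{k-1}\le2e_k+2d_k$ implies $A_k\ge(1-2\rho)e_k\ge e_k/3$. Hence $e_k\le3c^{k-1}A_1\le3c^{k-1}(e_1+2\rho d_1)$. $\square$
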